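\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,graphicx,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wk}[1]{\lVert #1\rVert_{W^{k,\infty}(U)}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{On the optimal width of tanh neural networks for holomorphic functions of infinitely many variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast tanh neural networks with $n$ neurons per hidden layer approximate $(b,\epsilon)$-holomorphic functions with $b_j\asymp j^{-1/p}$, the standard model for parametric PDEs. Known constructions emulate sparse polynomials and reach at best the uniform rate $n^{-(1/p-1)}$. We show that the optimal exponent is $1/p-1/2$ for one hidden layer, $3/(2p)-1$ for any fixed number $L\ge2$ of hidden layers, and $2/p-3/2$ for unrestricted depth. The upper bounds hold in Sobolev norms of every order. The lower bounds need no assumption on the weights. The first and third hold in the supremum norm, and the second holds as soon as three derivatives are measured.
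\end{abstract}

\end{frontmatter}

\section{Introduction}

Neural networks are a common surrogate model for partial differential equations (PDEs) with uncertain or parametric data. Once the data are expanded in a series, the solution, or a quantity of interest derived from it, becomes a function $f$ on the cube $U=[-1,1]^\N$. For many equations this function is \emph{$(b,\epsilon)$-holomorphic} \cite{CDS,CCS,CD}: it extends to a complex neighbourhood of $U$ whose size in the $j$-th coordinate is of order $1/b_j$. If $b\in\ell^p$ with $p<1$, the best $n$-term polynomial approximations of $f$ converge like $n^{-(1/p-1)}$ uniformly and like $n^{-(1/p-1/2)}$ in $L^2$.

Schwab and Zech \cite{SZ} carried the uniform rate over to deep ReLU networks by emulating these polynomials. Their approach underlies much of the approximation theory of neural operators, see \cite{LMK,HSZ,ADM,HS}. De Ryck, Lanthaler and Mishra \cite{DLM} studied the networks that are often preferred in scientific computing, which have a tanh activation and only one or two hidden layers. They measured errors in high-order Sobolev norms and complexity by the width, this being the parameter that a user sets. They found that two hidden layers compete with much deeper networks. For functions of finitely many variables the theory has since been developed further, see e.g.\ \cite{YH,LWWZ}. For $(b,\epsilon)$-holomorphic functions, the following gaps remain, to our knowledge.
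\begin{itemize}
\item The shallow network of \cite[Corollary 5.10]{DLM} has error $O(\mathcal N^{1-1/p})$ and width $O(\mathcal N(C\log\mathcal N)^{C\log \mathcal N})$. This is not an algebraic rate in the width. The tanh networks of \cite{ADM} do attain the polynomial rates, but their depth grows with the accuracy.
\item All of these rates are inherited from polynomial approximation. They leave open whether $n$ neurons can do more than $n$ monomials, and whether depth affects the rate.
\item There are no matching lower bounds in terms of the width. For tanh networks with unrestricted weights, the usual tool is the VC dimension bound of \cite{KM}, which loses polynomial factors. The statement that two hidden layers are as good as many has therefore been a comparison between upper bounds.
\end{itemize}

The purpose of this paper is to close these gaps. Write $s=1/p>1$ and let $b_j\asymp j^{-s}$. Let $E_k(n,L)$ be the worst-case error in $W^{k,\infty}(U)$ of tanh networks with $L$ hidden layers of $n$ neurons each, over the real-valued $(b,\epsilon)$-holomorphic functions. We prove that, up to factors $n^{\pm\delta}$ with $\delta>0$ arbitrary,
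\begin{equation}\label{eq:law}
E_k(n,L)\ \approx\ e(n,L):=
\begin{cases}
n^{-(s-\frac12)}, & L=1,\\[1mm]
(nL)^{-(\frac32 s-1)}+n^{-(2s-\frac32)}, & L\ge2.
\end{cases}
\end{equation}
This holds for all $n$ and $L$ if $k\ge3$. It holds for all $k\ge0$ if $L=1$ or $L\ge n^{1/3}$.

Thus one hidden layer already beats the polynomial rate by half an order. A second hidden layer improves the exponent again. For $k\ge3$, no network with the same number of neurons has a better exponent than a tanh network with two hidden layers, whatever its depth, its weights and its smooth activation functions. We also treat Hilbert-valued maps, such as full PDE solution maps. For these the optimal exponent is $s-1/2$ at every depth.

The three exponents in \eqref{eq:law} have the form $\kappa(s-1)+\frac12$ with $\kappa=1,\frac32,2$. We decompose $f$ into multilinear forms on dyadic blocks of variables. A form with $M$ coefficients has size at most about $M^{1-s}$. It can be evaluated with about $M$ neurons in one hidden layer, or with about $M^{2/3}$ neurons in two hidden layers, of which only $M^{1/2}$ lie in the first. This explains $\kappa$. The forms that are too large to be evaluated are compressed to $n$ products of linear forms, which gains the factor $n^{-1/2}$.

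Section \ref{sec:2} fixes the notation. Section \ref{sec:3} treats multilinear forms, and Section \ref{sec:4} reduces holomorphic functions to them. The upper and lower bounds are proved in Section \ref{sec:5}. Section \ref{sec:6} compares them with earlier work and lists their limitations.

\section{Preliminaries}\label{sec:2}

\subsection{Holomorphic functions}

Let $V$ be a real Hilbert space with complexification $V_{\mathbb C}$, and let $c_{00}$ be the space of finitely supported complex sequences. A function on a subset of $c_{00}$ is called holomorphic if it is holomorphic in every finite set of coordinates. For $\theta\ge0$ we set
\[
U_\theta=\{z\in c_{00}:\dist(z_j,[-1,1])\le\theta\text{ for all }j\}.
\]
The set $U_0$ is dense in $U$ for the product topology. The space $L^2(U)$ refers to the uniform probability measure.

\begin{definition}
Let $b\in\ell^1$ be a positive sequence and let $\epsilon>0$. The class $\cH(b,\epsilon;V)$ consists of the continuous functions $f:U\to V$ whose restriction to $U_0$ has a holomorphic extension to
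\[
\mathcal O=\Big\{z\in c_{00}:\sum_j b_j\dist(z_j,[-1,1])<\epsilon\Big\}
\]
with values in the unit ball of $V_{\mathbb C}$. We write $\cH(b,\epsilon)$ if $V=\R$.
\end{definition}

In \cite{SZ,DLM}, a bounded extension is required on every polydisc whose radii $\rho_j\ge1$ satisfy $\sum_jb_j(\rho_j-1)\le\epsilon$. These polydiscs cover $\mathcal O$. The corresponding Bernstein polyellipses cover $\mathcal O$ after $\epsilon$ is decreased, because a point at distance $d$ from $[-1,1]$ lies in the ellipse with parameter $1+2d+\sqrt{2d}$. Our upper bounds therefore apply under either definition. So do our lower bounds, since they use polynomials that are bounded by one on all these polydiscs. A decreasing sequence $b\in\ell^p$ satisfies $b_j\le\norm{b}_{\ell^p}j^{-s}$ with $s=1/p$.

\subsection{Sobolev norms}

As $U$ is the unit ball of $\ell^\infty$, we measure derivatives as multilinear maps with respect to that norm:
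\[
\wk{g}=\max_{0\le r\le k}\ \sup_{y,h^1,\dots,h^r\in U_0}\norm{D^rg(y)[h^1,\dots,h^r]}.
\]
This dominates every partial derivative of order at most $k$. For $k=0$ and continuous $g$ it is the supremum norm on $U$. If $g$ is holomorphic near $U_\theta$ with $\theta>0$, then Cauchy's estimate for $t\mapsto g(y+\sum_it_ih^i)$ on $|t_i|\le\theta/r$ gives
\begin{equation}\label{eq:cauchy}
\wk{g}\le(1+k/\theta)^k\sup_{U_\theta}\norm{g}.
\end{equation}

\subsection{Neural networks}

A \emph{tanh neural network} with $L$ hidden layers of widths $n_1,\dots,n_L$ is a map
\[
\Psi=\mathcal A_{L+1}\circ\tanh\circ\mathcal A_L\circ\dots\circ\tanh\circ\mathcal A_1 .
\]
Here the $\mathcal A_i$ are affine, $\mathcal A_1$ depends on finitely many coordinates of $y$, $\mathcal A_i$ takes values in $\R^{n_i}$ for $i\le L$, and $\mathcal A_{L+1}$ takes values in $V$. The coefficients of the $\mathcal A_i$ are the \emph{weights}. The network is \emph{shallow} if $L=1$. Its \emph{width} is $\max_in_i$, and it has $\sum_in_i$ \emph{neurons}. Input coordinates are not counted; Remark \ref{rem:inputs} explains what happens if they are.

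\section{Uniform approximation of multilinear forms}\label{sec:3}

\subsection{Monomials}

We obtain odd powers from finite differences of tanh, following \cite{Pinkus} and \cite[Lemma 3.1]{DLM}. We raise the order of the difference formula and keep its range fixed. This will keep all weights polynomial in the width.

\begin{lemma}\label{lem:mon}
There is an absolute constant $C_1$ with the following property. Let $\mu\in\N_0^d$ and let $m\ge2(|\mu|+1)$ be an integer. Then there is a shallow tanh network $\Psi$ of width at most $2m\prod_i(\mu_i+1)$, with weights bounded by $C_1^m$, which is holomorphic near the closed unit polydisc of $\mathbb C^d$ and satisfies $|\Psi(u)-u^\mu|\le2^{-m}$ on it.
\end{lemma}

\begin{proof}
Let $r$ be the odd number in $\{|\mu|,|\mu|+1\}$, so that $r\le m/2$. Write $\tanh t=\sum_ic_it^i$. The even coefficients vanish. For odd $i$, the partial fraction expansion of tanh gives $|c_i|=2\sum_{j\ge0}((j+\frac12)\pi)^{-i-1}$, and hence $2^{-i}\le|c_i|\le|c_1|=1$.

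For $0\le i\le m$, let $\beta_i$ be the coefficient of $\lambda^r$ in the Lagrange polynomial $\prod_{0\le j\le m,\,j\ne i}\frac{m\lambda-j}{i-j}$. Then
\[
\sum_{i=0}^m\beta_i\Big(\frac im\Big)^j=\delta_{jr}\quad(0\le j\le m),\qquad
\sum_{i=0}^m|\beta_i|\le\sum_{i=0}^m\frac{(2m)^m}{i!(m-i)!}\le(4e)^m .
\]
Put $h=(16e^2)^{-2}$ and $\psi(t)=(c_rh^r)^{-1}\sum_{i=1}^m\beta_i\tanh(h\frac im t)$. For complex $|t|\le1$,
\[
|\psi(t)-t^r|\le2^rh^{-r}(4e)^m\sum_{j>m}h^j\le(8e)^mh^{m/2}=(2e)^{-m}.
\]

Now write $u^\mu=v_1\cdots v_r$, where each $v_i$ is a coordinate of $u$, except for at most one factor equal to $1$. By polarization,
\[
u^\mu=\frac{r^r}{2^rr!}\sum_{\zeta\in\{\pm1\}^r}\zeta_1\cdots\zeta_r\Big(\frac1r\sum_{i=1}^r\zeta_iv_i\Big)^r .
\]
At most $2\prod_i(\mu_i+1)$ different affine functions occur in the brackets, and each maps the polydisc to the unit disc. The absolute values of the coefficients add up to at most $e^r$. Replacing the $r$-th power by $\psi$ gives the network.
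\end{proof}

\subsection{Compression}

Let $I_1,\dots,I_q\subset\N$ be finite sets, not necessarily disjoint, and let $M=\prod_i|I_i|$. For an array $a=(a_\bj)$ in $V$, indexed by $\bj\in I_1\times\dots\times I_q$, we write
\[
a[h^1,\dots,h^q]=\sum_\bj a_\bj h^1_{j_1}\cdots h^q_{j_q},\qquad
\norm{a}_\square=\max_{h^i\in[-1,1]^{I_i}}\norm{a[h^1,\dots,h^q]},
\]
and $a(w)=a[w,\dots,w]$. By convexity, the maximum is attained at sign vectors. Splitting each argument into real and imaginary parts shows that
\begin{equation}\label{eq:complex}
\norm{a(w)}\le3^q\norm{a}_\square\qquad\text{for }w\in U_\theta,\ \theta\le1.
\end{equation}

The next lemma is a Hilbert-valued form of the weak regularity lemma of Frieze and Kannan \cite{FK}. Its error is uniform and contains no factor depending on the dimension.

\begin{lemma}\label{lem:compress}
Suppose that $\norm{a_\bj}\le\alpha$ for all $\bj$, and let $t\ge1$ be real. Then there is a sum $\tilde a$ of at most $t$ arrays of the form $v\,\xi^1\otimes\dots\otimes\xi^q$, with $\xi^i\in\{\pm1\}^{I_i}$, $v\in V$ and $\norm v\le\alpha$, such that
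\[
\norm{a-\tilde a}_\square\le\alpha M/\sqrt t .
\]
\end{lemma}

\begin{proof}
Write $\norm R_2^2=\sum_\bj\norm{R_\bj}^2$ and set $R^0=a$. Given $R^i$, choose sign vectors that attain $\norm{R^i}_\square$, and put
\[
v=R^i[\xi^1,\dots,\xi^q]/M,\qquad R^{i+1}=R^i-v\,\xi^1\otimes\dots\otimes\xi^q .
\]
Then $\norm{R^{i+1}}_2^2=\norm{R^i}_2^2-\norm{R^i}_\square^2/M$. Since $\norm{R^0}_2^2\le\alpha^2M$, it follows that $\sum_i\norm{R^i}_\square^2\le\alpha^2M^2$. Hence $\norm v\le\alpha$ at every step, and one of $R^0,\dots,R^{\lfloor t\rfloor}$ satisfies the required bound.
\end{proof}

\subsection{Exact evaluation}

Let $V=\R$. For a nonempty set $S\subseteq\{1,\dots,q\}$, put $M_S=\prod_{i\in S}|I_i|$. Then
\begin{equation}\label{eq:group}
a(w)=\sum_{(j_i)_{i\notin S}}\ \prod_{i\notin S}w_{j_i}\cdot\Big(\sum_{(j_i)_{i\in S}}a_\bj\prod_{i\in S}w_{j_i}\Big).
\end{equation}
The outer sum has $M/M_S$ terms. The brackets are linear combinations of the same $M_S$ monomials, so their coefficients can be stored in the weight matrix between two hidden layers. This is the principle of Paterson and Stockmeyer \cite{PS}. As a block cannot be divided between $S$ and its complement, the two counts cannot always be balanced.

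\begin{lemma}\label{lem:split}
Let $q\ge1$ and $m_*=\max_i|I_i|$. There is a nonempty set $S$ with $M_S\le\max\{m_*,M^{1/2}\}$ and $M/M_S\le M^{2/3}$.
\end{lemma}

\begin{proof}
If $m_*\ge M^{1/3}$, let $S$ consist of the index of a largest block. Otherwise, take the shortest initial segment $S'$ with $M_{S'}\ge M^{1/3}$. Then $M_{S'}$ and $M/M_{S'}$ both lie in $[M^{1/3},M^{2/3}]$. Let $S$ be whichever of $S'$ and its complement has the smaller product.
\end{proof}

\section{Decomposition of holomorphic functions}\label{sec:4}

In this section $s>1$, $b_j\le Bj^{-s}$ and $f\in\cH(b,\epsilon;V)$. We fix a number $0<\gamma\le(s-1)/4$, which will be taken small at the end. Constants $C$ may depend on $b,B,s,\epsilon$ and $\gamma$, but not on $f$ or $V$.

Put $K=\max\{1,2eB/\epsilon\}$ and choose $l_0\in\N$ so large that
\begin{equation}\label{eq:l0}
4K\le2^{\gamma l_0},\qquad\sum_{l\ge l_0}2^{-\gamma l}\le\frac12,\qquad\sum_{j\ge2^{l_0}}b_j\le\frac\epsilon8 .
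\end{equation}
Let $J=2^{l_0}-1$. We write $z=(x,w)$ with $x=(z_j)_{j\le J}$ and $w=(z_j)_{j>J}$, and we divide the indices of $w$ into the blocks $\Delta_l=\{2^l,\dots,2^{l+1}-1\}$, $l\ge l_0$.

A \emph{type} is an ordered tuple $\tau=(l_1,\dots,l_q)$ with $q\ge0$ and $l_i\ge l_0$. Its index set $\Delta_\tau=\Delta_{l_1}\times\dots\times\Delta_{l_q}$ has $M_\tau=2^{l_1+\dots+l_q}$ elements. By \eqref{eq:l0}, we have $(4K)^q\le M_\tau^\gamma$ and $\sum_\tau M_\tau^{-\gamma}\le\sum_q2^{-q}=2$. Hence, for every $M\ge1$,
\begin{equation}\label{eq:types}
\#\{\tau:M_\tau\le M\}\le2M^\gamma,\qquad\sum_{M_\tau>M}M_\tau^{1-s+\gamma}\le2M^{1-s+2\gamma}.
\end{equation}

Let $\mathcal E_\rho$ denote the closed Bernstein ellipse with parameter $\rho$. Choose $\rho>1$ such that $\mathcal E_\rho$ lies within distance $\epsilon/(4\norm b_{\ell^1})$ of $[-1,1]$. Choose $\theta\in(0,1]$ such that the $\theta$-neighbourhood of $[-1,1]$ lies in $\mathcal E_{\sqrt\rho}$. The tensorized Chebyshev polynomials $T_\nu$, $\nu\in\N_0^J$, then satisfy $|T_\nu(x)|\le\rho^{|\nu|/2}$ on $U_\theta$.

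\begin{lemma}\label{lem:expand}
On $U_\theta$ there is an absolutely convergent expansion
\[
f(x,w)=\sum_{\nu\in\N_0^J}\sum_\tau T_\nu(x)\,a^{\nu,\tau}(w).
\]
Here $a^{\nu,\tau}$ is an array in $V$ indexed by $\Delta_\tau$, and its entries are bounded in norm by a number $\alpha_{\nu,\tau}$ with
\begin{equation}\label{eq:alpha}
4^q\alpha_{\nu,\tau}M_\tau\le2^J\rho^{-|\nu|}M_\tau^{1-s+\gamma}\le 2^J.
\end{equation}
\end{lemma}

\begin{proof}
If $x\in\mathcal E_\rho^J$ and $\sum_{j>J}b_j|w_j|\le\epsilon/2$, then $(x,w)\in\mathcal O$. We apply Bernstein's estimate for Chebyshev coefficients \cite[Theorem 8.1]{Trefethen} in each variable of $x$. This gives $f=\sum_\nu T_\nu(x)f_\nu(w)$, where $f_\nu$ is holomorphic and $\norm{f_\nu(w)}\le2^J\rho^{-|\nu|}$ for all such $w$.

On $U_\theta$ we have $|w_j|\le2$ and thus $\sum_{j>J}b_j|w_j|\le\epsilon/4$. So $f_\nu$ is represented there by its Taylor series at $0$. We set
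\[
a^{\nu,\tau}_\bj=\frac1{q!}\,\partial_{j_1}\cdots\partial_{j_q}f_\nu(0)\in V,\qquad\bj\in\Delta_\tau .
\]
Cauchy's estimate for $t\mapsto f_\nu(\sum_it_ie_{j_i})$ on $|t_i|\le\epsilon/(2qb_{j_i})$ yields
\[
\norm{a^{\nu,\tau}_\bj}\le2^J\rho^{-|\nu|}\frac{q^q}{q!}\prod_{i=1}^q\frac{2b_{j_i}}{\epsilon}\le2^J\rho^{-|\nu|}K^qM_\tau^{-s}=:\alpha_{\nu,\tau}.
\]
This implies \eqref{eq:alpha}. The term with index $(\nu,\tau)$ is therefore bounded on $U_\theta$ by $2^J\rho^{-|\nu|/2}M_\tau^{1-s+\gamma}$, which is summable by \eqref{eq:types}.
\end{proof}

Let $N\ge2$ be real. We write $X\lesssim Y$ if $X\le CN^{c\gamma}Y$, where \emph{$c$ depends only on $s$}. In particular, every fixed power of $\log N$ is $\lesssim1$. We \emph{retain} the pairs $(\nu,\tau)$ with
\[
|\nu|\le\frac{8s\log N}{\log\rho}\qquad\text{and}\qquad M_\tau\le N^{4s/(s-1)}.
\]
By \eqref{eq:types}, the number of retained pairs is $\lesssim1$, and all other pairs together contribute at most $CN^{-2s}$ on $U_\theta$. The largest length $q_*$ of a retained type satisfies $2^{q_*}\lesssim1$.

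By a \emph{term} we mean a function
\begin{equation}\label{eq:term}
v\,T_\nu(x)\,u_1(w)\cdots u_q(w),\qquad q\le q_*,\quad|\nu|\le C\log N,\quad v\in V,\quad\norm v\le2^J,
\end{equation}
in which each \emph{factor} $u_i$ is a real polynomial, normalized so that the absolute values of the coefficients of $u_i(2w)$ add up to at most $1/2$. Thus $|u_i|\le1/2$ on $U_\theta$. By a \emph{feature} we mean a product of at most $\max\{1,q_*\}$ real linear forms, each bounded by $1$ on $U_\theta$.

\begin{proposition}\label{prop:poly}
\begin{enumerate}
\item[(a)] There is a sum $P$ of $\lesssim N$ terms, all of whose factors are linear, such that $\sup_{U_\theta}\norm{f-P}\lesssim N^{\frac12-s}$.
\item[(b)] Let $V=\R$ and $2\le N_1\le N\le N_1^{4/3}$. There are a sum $P$ of $\lesssim N$ terms and a set $\Phi$ of $\lesssim N_1$ features such that every factor in $P$ has the form $\sum_{\phi\in\Phi}c_\phi\phi$ with $\sum_\phi|c_\phi|\le1/2$, and
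\[
\sup_{U_\theta}|f-P|\lesssim N^{1-\frac32s}+N_1^{\frac32-2s}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We treat each retained pair $(\nu,\tau)$ in one of three ways. We may expand $a^{\nu,\tau}(w)$ into its $M_\tau$ monomials, or group it into $M_\tau/M_S$ products by \eqref{eq:group}, or compress it to at most $t$ products by Lemma \ref{lem:compress}. In each case, normalizing the factors leaves a coefficient of norm at most $4^q\alpha_{\nu,\tau}M_\tau\le2^J$. So we obtain terms of the form \eqref{eq:term}.

The first two operations are exact. By \eqref{eq:complex} and \eqref{eq:alpha}, the third causes an error of at most $2^J\rho^{-|\nu|/2}M_\tau^{1-s+\gamma}t^{-1/2}$ on $U_\theta$. By \eqref{eq:types}, compressing any set of pairs with $M_\tau>M$ causes a total error of at most
\begin{equation}\label{eq:comperr}
CM^{1-s+2\gamma}\,t^{-1/2}.
\end{equation}

(a) Expand if $M_\tau\le N$, and compress with $t=N$ otherwise. Each pair gives at most $N$ terms with linear factors, and \eqref{eq:comperr} gives the error bound.

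(b) The empty type gives a single term without factors. For the other types, let $m_*$ be the size of the largest block. We distinguish four cases.

\textit{Case 1: $M_\tau>N_1^2$.} Compress with $t=N_1$. For each resulting factor $u_i$, put $2u_i$ into $\Phi$. By \eqref{eq:comperr}, the total error from this case is $\lesssim N_1^{3/2-2s}$.

\textit{Case 2: $M_\tau\le N_1^2$ and $m_*>N_1$.} Use \eqref{eq:group}, where $S$ consists of the index of a largest block. This gives $M_\tau/m_*\le N_1$ terms with linear factors. Again put all $2u_i$ into $\Phi$.

\textit{Case 3: $N^{3/2}<M_\tau\le N_1^2$ and $m_*\le N_1$.} Compress with $t=N$. Put $w_j/2$ into $\Phi$ for every $j$ in a block of $\tau$. By \eqref{eq:comperr}, the total error from this case is $\lesssim N^{1-3s/2}$.

\textit{Case 4: $M_\tau\le N^{3/2}$ and $m_*\le N_1$.} Use \eqref{eq:group} with the set $S$ from Lemma \ref{lem:split}. This gives at most $M_\tau^{2/3}\le N$ terms. Put into $\Phi$ the coordinates $w_j/2$ as in Case 3, and also the monomials $\prod_{i\in S}(w_{j_i}/2)$. The number of these monomials is at most $M_S\le\max\{m_*,N^{3/4}\}\le N_1$.

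In every case the pair contributes at most $N$ terms and at most $(q_*+1)N_1$ features. The bound on $\sum_\phi|c_\phi|$ follows from the normalization of the factors.
\end{proof}

\section{Main results}\label{sec:5}

\subsection{Upper bounds}

We now convert the polynomials of Proposition \ref{prop:poly} into networks.

\begin{theorem}\label{thm:upper}
Let $s>1$, $b_j\le Bj^{-s}$, $\epsilon>0$, $k\in\N_0$ and $\delta>0$. There is a constant $C$, depending only on these data, such that the following holds.
\begin{enumerate}
\item[(a)] For every real Hilbert space $V$, every $f\in\cH(b,\epsilon;V)$ and every $n\in\N$, there is a shallow tanh network $\widehat f$ of width at most $n$, with weights bounded by $Cn^C$, such that
\[
\wk{f-\widehat f}\le Cn^{-(s-\frac12)+\delta}.
\]
\item[(b)] For every $f\in\cH(b,\epsilon)$ and all $n_1\le n_2$ in $\N$, there is a tanh network $\widehat f$ with two hidden layers of widths at most $n_1$ and $n_2$, with weights bounded by $Cn_1^C$, such that
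\[
\wk{f-\widehat f}\le C\Big(n_2^{-(\frac32s-1)+\delta}+n_1^{-(2s-\frac32)+\delta}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:cauchy}, it suffices to construct networks that are holomorphic near $U_\theta$ and uniformly close to $f$ there.

\textbf{Step 1: reduction to monomials.} Let $P$ be given by the corresponding part of Proposition \ref{prop:poly}. Expand $T_\nu(x)=\sum_{\mu\le\nu}c_\mu(x/4)^\mu$. The Chebyshev recurrence gives $\sum_\mu|c_\mu|\le12^{|\nu|}\le N^C$. Hence $P$ is a sum of $\lesssim N$ expressions
\begin{equation}\label{eq:expr}
v\,(x/4)^\mu\,u_1\cdots u_q,\qquad\norm v\le CN^C .
\end{equation}
We regard each of them as a monomial in the $J+q$ arguments $x_j/4$ and $u_i$, which are bounded by $1/2$ on $U_\theta$. Its degree is at most $C\log N$.

We apply Lemma \ref{lem:mon} with $m=\lceil C'\log N\rceil$, where $C'$ is a sufficiently large constant. Each monomial then requires at most
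\[
2m\,(1+C\log N)^J\,2^{q_*}\lesssim1
\]
neurons, and the weights are bounded by a fixed power of $N$.

\textbf{Step 2: one hidden layer.} In case (a), all arguments are linear functions of the input. Adding up the networks from Step 1 gives a shallow network $\widehat f$ of width $\lesssim N$. On $U_\theta$ it differs from $P$ by at most $CN^C2^{-m}$, where $C$ does not depend on $C'$. For large $C'$ this is at most $N^{-2s}$. Thus $\sup_{U_\theta}\norm{f-\widehat f}\lesssim N^{1/2-s}$.

\textbf{Step 3: two hidden layers.} In case (b), add $x_1/2,\dots,x_J/2$ to $\Phi$. By Lemma \ref{lem:mon}, every feature is approximated on $U_\theta$ to within $2^{-m}$ by a shallow network of width $\lesssim1$. The neurons of these networks form the first hidden layer, which has width $\lesssim N_1$.

Each argument $u$ in \eqref{eq:expr} is a combination of features whose coefficients add up to at most $1/2$ in absolute value. The same combination $\widehat u$ of the approximate features is an affine function of the first hidden layer. It satisfies $|\widehat u-u|\le2^{-m}$ and $|\widehat u|\le1$ on $U_\theta$.

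We feed the $\widehat u$ into the networks from Step 1. Their neurons form the second hidden layer, which has width $\lesssim N$. Each monomial has degree less than $m$, so it is reproduced to within $m2^{-m}$. For large $C'$ we again get $|\widehat f-P|\le N^{-2s}$ on $U_\theta$. Therefore
\[
\sup_{U_\theta}|f-\widehat f|\lesssim N^{1-\frac32s}+N_1^{\frac32-2s}.
\]
In both steps, each weight of $\widehat f$ arises by composing a bounded number of affine maps with polynomially bounded sizes and coefficients. It is therefore bounded by a power of $N$.

\textbf{Step 4: choice of the parameters.} Let $c=c(s)$ be admissible in all of the above uses of $\lesssim$, and put $\lambda=1/(1+3c\gamma)$. In (a), take $N=n^\lambda$. In (b), take
\[
N_1=n_1^\lambda,\qquad N=\min\{n_2,n_1^{4/3}\}^\lambda .
\]
Then $N_1\le N\le N_1^{4/3}$, so that $N^{c\gamma}\le N_1^{2c\gamma}$. Hence the width constraints are met once $n$, respectively $n_1$, exceeds a constant. If $n_2>n_1^{4/3}$, then $N^{1-3s/2}=N_1^{4/3-2s}\le N_1^{3/2-2s}$. Since $c$ does not depend on $\gamma$, the stated bounds follow by taking $\gamma$ small. For bounded $n$ or $n_1$, we use the zero network and enlarge $C$.
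\end{proof}

\subsection{Lower bounds}

The next theorem shows that none of these exponents can be improved. It makes no assumption on the size of the weights or on how they are selected, and it is not specific to tanh.

\begin{theorem}\label{thm:lower}
Let $s>1$ and $\beta,\epsilon,\delta>0$, and let $b\in\ell^1$ satisfy $b_j\ge\beta j^{-s}$. There is a constant $c>0$ such that the following holds for every $n\in\N$.
\begin{enumerate}
\item[(a)] There is an $f\in\cH(b,\epsilon)$ such that
\[
\norm{f-g}_{L^2(U)}\ge cn^{-(s-\frac12)-\delta}
\]
for every $g(y)=\sum_{a=1}^n\phi_a(\omega_a\cdot y)$ with continuous $\phi_a$ and finitely supported $\omega_a$.
\item[(b)] There is an $f\in\cH(b,\epsilon)$ such that
\[
\norm{f-g}_{W^{3,\infty}(U)}\ge cn^{-(\frac32s-1)}
\]
for every feedforward network $g$ with at most $n$ neurons. The depth is arbitrary, skip connections are allowed, and each neuron may have its own $C^3$ activation function.
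\item[(c)] There is an $f\in\cH(b,\epsilon)$ such that
\[
\sup_U|f-g|\ge cn^{-(2s-\frac32)}/\log(2n)
\]
for every $g(y)=G(Wy)$, where $W$ is a linear map to $\R^n$ and $G$ is any function.
\item[(d)] If $\dim V=\infty$, there is an $f\in\cH(b,\epsilon;V)$ such that
\[
\norm{f-g}_{L^2(U;V)}\ge cn^{-(s-\frac12)}
\]
for every measurable $g$ with values in a subspace of dimension $n+1$. This includes all networks whose last hidden layer has width $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: the test functions.} For $r,m\in\N$, divide $\{1,\dots,rm\}$ into consecutive blocks $I_1,\dots,I_r$ of size $m$. For an array of signs $\xi$ on $I_1\times\dots\times I_r$, put
\[
f_\xi(y)=\eta\sum_\bj\xi_\bj\,y_{j_1}\cdots y_{j_r},\qquad\eta=\Big(\frac{\beta\,(rm)^{-s}}{\norm b_{\ell^1}+\epsilon}\Big)^r .
\]
If $\sum_jb_j|z_j|\le\norm b_{\ell^1}+\epsilon$, then $\sum_{j\le rm}|z_j|\le\eta^{-1/r}$, and so $|f_\xi(z)|\le1$. Hence $f_\xi\in\cH(b,\epsilon)$. For fixed $r$, the number $\eta$ is a constant multiple of $m^{-rs}$.

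\textbf{Step 2: proof of (a).} By uniform approximation, we may assume that the $\phi_a$ are smooth. Fix $r\ge2$. Call $S\subseteq\{1,\dots,rm\}$ \emph{large} if $|S\cap I_i|\ge m/2$ for all $i$, and put $I_S=\prod_i(S\cap I_i)$. The arrays
\begin{equation}\label{eq:rank}
F_\bj=\sum_{a=1}^nc_a\,\omega_{a,j_1}\cdots\omega_{a,j_r}
\end{equation}
lie in the image of a polynomial map of degree $r$ in $nrm$ variables, as $c_a$ can be absorbed into the first factor.

Take $m=\lceil C_rn^{1/(r-1)}\rceil$ with $C_r$ large. Then Lemma \ref{lem:sign} applies on $I_S$ for every large $S$, and $2^{rm}\exp(-(m/2)^r/16)<1$. By a union bound, there is a single $\xi$ such that, for every large $S$ and every array \eqref{eq:rank},
\begin{equation}\label{eq:far}
\sum_{\bj\in I_S}(\eta\xi_\bj-F_\bj)^2\ge\tfrac14\eta^2(m/2)^r .
\end{equation}

Let $\pi_S$ be the product probability measure on $U$ whose $j$-th factor has density $\cos^2(\pi t/2)$ for $j\in S$, density $\sin^2(\pi t/2)$ for the other $j\le rm$, and density $1/2$ for $j>rm$. The average of $\pi_S$ over all $S$ is the uniform measure. At least a fraction $2^{-r}$ of all sets $S$ is large. Given $g$, we can therefore choose a large $S$ such that $R=f_\xi-g$ satisfies
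\[
\norm R_{L^2(\pi_S)}^2\le2^r\norm R_{L^2(U)}^2 .
\]

For $\bj\in I_S$, let $\chi_\bj(y)=\prod_i\tan(\pi y_{j_i}/2)$. These functions are orthonormal in $L^2(\pi_S)$. As $\cos^2(\pi t/2)$ vanishes at $\pm1$, integration by parts gives
\[
\pi^r\int R\,\chi_\bj\,d\pi_S=\int\partial_{j_1}\cdots\partial_{j_r}R\,d\pi_S=\eta\xi_\bj-F_\bj ,
\]
where $F$ is the array \eqref{eq:rank} with $c_a=\int\phi_a^{(r)}(\omega_a\cdot y)\,d\pi_S$. Bessel's inequality and \eqref{eq:far} now yield
\[
\norm R_{L^2(U)}\ge c\,m^{-r(s-\frac12)}\ge c'n^{-\frac r{r-1}(s-\frac12)} .
\]
Taking $r$ large proves (a).

\textbf{Step 3: proof of (b).} Set all coordinates beyond the first $3m$ to zero. Write $u^{(i)}$ for the homogeneous Taylor polynomial of degree $i$ of a function $u$ at $0$. Number the neurons so that the input $u_a$ of neuron $a$ is an affine function of $y$ and of the outputs $v_1,\dots,v_{a-1}$ of the earlier neurons. Put $\ell_a=u_a^{(1)}$. If $\alpha_1,\alpha_2,\alpha_3$ are the Taylor coefficients of the activation of neuron $a$ at $u_a(0)$, then
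\[
v_a^{(2)}=\alpha_1u_a^{(2)}+\alpha_2\ell_a^2,\qquad
v_a^{(3)}=\alpha_1u_a^{(3)}+2\alpha_2\ell_au_a^{(2)}+\alpha_3\ell_a^3 .
\]
By induction on $a$, all $v_a^{(2)}$ and $v_a^{(3)}$ lie in the ideal generated by $\ell_1^2,\dots,\ell_n^2$. The output $g$ is affine in $y$ and the $v_a$. Hence there are linear forms $\lambda_a$ with
\[
g^{(3)}=\sum_{a=1}^n\ell_a^2\,\lambda_a .
\]
Consequently, the array $F_\bj=\partial_{j_1}\partial_{j_2}\partial_{j_3}g(0)$ on $I_1\times I_2\times I_3$ lies in the image of a fixed cubic map in $6mn$ variables. This map does not depend on the architecture or on the activations.

Take $r=3$ and $m=\lceil C\sqrt n\rceil$ with $C$ large. Lemma \ref{lem:sign} provides a $\xi$ such that, for every such $g$, at least $m^3/4$ entries of $\eta\xi-F$ have absolute value at least $\eta$. We evaluate $D^3(f_\xi-g)(0)$ on directions supported in $I_1$, $I_2$ and $I_3$. Lemma \ref{lem:trilinear} gives
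\[
\norm{f_\xi-g}_{W^{3,\infty}(U)}\ge\norm{\eta\xi-F}_\square\ge\frac{\eta m^2}{12}\ge cn^{1-\frac32s}.
\]

\textbf{Step 4: proof of (c).} Take $r=2$. Let $m$ be the power of two with $4n\le m<8n$, and let $\xi$ be an $m\times m$ Hadamard matrix, so that $O=\xi/\sqrt m$ is orthogonal. The subspaces
\[
X=\{x\in\R^{I_1}:W(x,0,0,\dots)=0\},\qquad Z=\{z\in\R^{I_2}:W(0,z,0,\dots)=0\}
\]
have codimension at most $n\le m/4$. Take $x\in X$ and $z\in Z$ from Lemma \ref{lem:subspace}, and put $y=(x,z,0,\dots)\in U$. Then $g(y)=g(0)$, whereas
\[
f_\xi(y)-f_\xi(0)=\eta\sqrt m\,x^TOz\ge\frac{\eta\,m^{3/2}}{8\log(100m)} .
\]
The error at one of the two points is at least half of this.

\textbf{Step 5: proof of (d).} Take $r=1$, $m=2(n+1)$ and $f(y)=\eta\sum_{j\le m}y_je_j$ with orthonormal $e_j\in V$. As in Step 1, $f\in\cH(b,\epsilon;V)$. If $Q$ is an orthogonal projection of rank $n+1$, then
\[
\norm{f-Qf}_{L^2(U;V)}^2=\frac{\eta^2}3\sum_{j\le m}\big(1-\norm{Qe_j}^2\big)\ge\frac{\eta^2(n+1)}3 . \qedhere
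\]
\end{proof}

\subsection{The optimal rate for every width and depth}

Recall that $E_k(n,L)=\sup_{f\in\cH(b,\epsilon)}\inf_\Psi\wk{f-\Psi}$, where $\Psi$ runs over all tanh networks with $L$ hidden layers and width at most $n$. The function $e(n,L)$ was defined in \eqref{eq:law}.

\begin{corollary}\label{cor:law}
Let $s>1$, $b_j\asymp j^{-s}$, $k\in\N_0$ and $\epsilon,\delta>0$. There are constants $c,C>0$ such that, for all $n,L\in\N$,
\[
E_k(n,L)\le Cn^\delta e(n,L).
\]
If $k\ge3$, or $L=1$, or $L\ge n^{1/3}$, then also
\[
E_k(n,L)\ge cn^{-\delta}e(n,L).
\]
\end{corollary}

\begin{proof}
The case $L=1$ is part (a) of the two theorems. Let $L\ge2$.

For the upper bound we may assume that $n\ge3$ and that $\delta$ is small. Apply Theorem \ref{thm:upper}(b) with $\delta/2$ in place of $\delta$, with $n_1=\lfloor n/3\rfloor$ and with $n_2=(L-1)n_1$. Divide the second hidden layer into $L-1$ groups of $n_1$ neurons, and place one group in each of the layers $2,\dots,L$. Each of these layers also holds a copy of the outputs of the first layer, and one neuron for the weighted sum of the preceding groups. The width is at most $2n_1+1\le n$.

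We realize the copies and the sum with the map $t\mapsto\tanh(ht)/h$. As $h\to0$, this map tends to the identity with all derivatives, uniformly on compact sets. So the deep network tends to the original one in $W^{k,\infty}(U)$. If $L\le n$, then $(nL)^{\delta/2}\le n^\delta$. If $L>n$, then $(nL)^{1-3s/2+\delta/2}\le n^{3/2-2s+\delta}$. This proves the upper bound.

For the lower bound, Theorem \ref{thm:lower}(c) accounts for the second summand of $e(n,L)$. That summand dominates when $L\ge n^{1/3}$. For $k\ge3$, Theorem \ref{thm:lower}(b), applied with $nL$ neurons, accounts for the first summand.
\end{proof}

\begin{remark}\label{rem:sup}
The proof of Theorem \ref{thm:lower}(b) uses only $D^3R(0)$, where $R=f-g$. For $r>3$, polarization and the Landau--Kolmogorov inequality on lines bound its norm by $C_r\norm R_{L^\infty(U)}^{1-3/r}\norm R_{W^{r,\infty}(U)}^{3/r}$. The exponent $\frac32s-1$ is therefore also optimal in the supremum norm, among families of networks that stay bounded in $W^{r,\infty}(U)$ for every $r$. The networks of Theorem \ref{thm:upper} form such a family, since they are uniformly bounded on $U_\theta$.
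\end{remark}

\begin{remark}\label{rem:inputs}
Our networks read polynomially many coordinates, and the gain over the polynomial rate depends on this. A function of $D$ coordinates has uniform error at least $\eta D\ge cD^{1-s}$ on the test function $\eta\sum_{j\le2D}y_j$. Hence the exponent $s-1$ cannot be beaten if one counts nonzero weights. The same is true if the input layer is included in the width, as in the formal definition of \cite{DLM}. Under that convention, Theorem \ref{thm:upper}(a) shows that shallow networks attain the optimal uniform rate $n^{-(s-1)}$. Indeed, $\norm{\partial_jf}\le b_j/\epsilon$ on $U_0$, so setting $y_j=0$ for $j>n$ adds an error of at most $\sum_{j>n}b_j/\epsilon$.
\end{remark}

\subsection{Example}

On a bounded domain $\Omega$, consider the problem
\[
-\nabla\cdot\Big(\Big(\bar a+\sum_jy_j\psi_j\Big)\nabla u(y)\Big)=g,\qquad u(y)\in V=H^1_0(\Omega).
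\]
Assume that $g\in H^{-1}(\Omega)$, $\bar a\in L^\infty(\Omega)$, $\bar a-\sum_j|\psi_j|\ge a_0>0$ and $\norm{\psi_j}_{L^\infty}\le b_j=Bj^{-s}$. With $\epsilon=a_0/2$, the coefficient has real part at least $a_0/2$ on $\mathcal O$. By the complex Lax--Milgram lemma, a constant multiple of $u$ lies in $\cH(b,\epsilon;V)$, see \cite{CDS}.

Take $s=2$ and a uniform tolerance $\mathrm{tol}$, and ignore $\delta$. The standard estimate asks for $\mathrm{tol}^{-1}$ polynomial terms. By Theorem \ref{thm:upper}(a), one hidden layer with $\mathrm{tol}^{-2/3}$ neurons approximates the full solution, together with its parametric derivatives up to any fixed order. By part (b), a bounded linear functional of the solution needs only two hidden layers of widths $\mathrm{tol}^{-2/5}$ and $\mathrm{tol}^{-1/2}$.

For general $s$, part (a) also bounds the Kolmogorov $n$-width of the solution set $u(U)\subset V$ by $Cn^{-(s-1/2)+\delta}$. Our lower bounds concern the whole class $\cH$, and a particular equation may allow faster rates.

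\section{Summary and discussion}\label{sec:6}

We have determined the exponents that govern the approximation of $(b,\epsilon)$-holomorphic functions by tanh networks of given width and depth. Table \ref{tab} sets them beside the earlier results. The constructions in \cite{SZ,DLM,ADM} use a separate subnetwork for each polynomial term, which ties them to the polynomial rates. Ours adapt the linear forms of the first layer to $f$ and store coefficients in the matrix between the hidden layers.

\begin{table}[h]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|c|c|c|c|}\hline
source & norm & activation & hidden layers & error bound & optimal in \\\hline
\cite{SZ} & $L^\infty$ & ReLU & $O(\log n\log\log n)$ & $n^{-(s-1)}$ & \\\hline
\cite[Cor.~5.10]{DLM} & $L^\infty$ & tanh & 1 & $n^{-c/\log\log n}$ & \\\hline
\cite{ADM} & $L^\infty$; $L^2$ & tanh & $O(\log n)$ & $n^{-(s-1)}$; $n^{-(s-1/2)}$ & \\\hline
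this work & $W^{k,\infty}$ & tanh & 1 & $n^{-(s-1/2)}$ & $L^2$ and all $k$\\\hline
this work & $W^{k,\infty}$ & tanh & fixed $L\ge2$ & $n^{-(3s/2-1)}$ & $k\ge3$\\\hline
this work & $W^{k,\infty}$ & tanh & unrestricted & $n^{-(2s-3/2)}$ & all $k$\\\hline
\end{tabular}}
\caption{Approximation of $(b,\epsilon)$-holomorphic functions by networks of width $n$, where $s=1/p$. Factors $n^\delta$ are omitted. In \cite{SZ}, $n$ bounds the size of the whole network.}
\label{tab}
\end{table}

The results give a precise form to the thesis of \cite{DLM} that two hidden layers suffice. One hidden layer has a strictly worse exponent. In the high-order Sobolev norms advocated there, further layers do not improve the exponent per neuron. The obstruction is the cubic part of $f$: a network with $n$ neurons may have of order $n^2$ internal weights, but its third derivatives in $m$ variables depend on only $2mn$ parameters. Theorems \ref{thm:upper}(b) and \ref{thm:lower}(c) also identify the best possible linear dimension reduction for this class. The best $n$ linear features of the input give the exponent $2s-\frac32$, whereas the first $n$ coordinates give $s-1$.

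Several of our tools come from elsewhere. Separating finitely many leading variables and applying Cauchy estimates to the rest follows \cite{CDS,CCS}. Lemma \ref{lem:compress} is the energy argument of \cite{FK}. A gain of half an order from greedy selection or sampling is familiar from \cite{Barron,Makovoz}. Formula \eqref{eq:group} follows \cite{PS}. The analysis of low-order Taylor terms in Theorem \ref{thm:lower}(b) is in the spirit of Strassen's work on multiplicative complexity \cite{Strassen}. Sign counting was used for ridge functions by Maiorov \cite{Maiorov}. What is new, to our knowledge, is the set of rates, the dyadic multilinear construction that attains them, and their optimality.

The results have several limitations. For $k\le2$ and $2\le L<n^{1/3}$, we have not proved that \eqref{eq:law} is sharp, except for networks as in Remark \ref{rem:sup}. Without that restriction, we know only that the exponent at fixed depth lies between $\frac32s-1$ and $2s-\frac32$. We have not determined the $L^2$ exponents for $L\ge2$. The constants deteriorate as $\delta\to0$, and we do not know whether $\delta$ can be removed. The improvement concerns neurons and cannot hold for nonzero weights, by Remark \ref{rem:inputs}. Finally, Lemma \ref{lem:compress} involves a maximization over sign vectors, so the proofs do not provide an efficient training algorithm.

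\appendix
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section{Auxiliary results}

\begin{lemma}\label{lem:sign}
For every $r\in\N$ there is a constant $c_r>0$ with the following property. Let $F:\R^P\to\R^D$ be a polynomial map of degree at most $r$, where $1\le P\le c_rD$. Let $\xi$ be uniformly distributed on $\{\pm1\}^D$. Then, with probability at least $1-e^{-D/16}$, every $\vartheta\in\R^P$ satisfies $\xi_iF_i(\vartheta)\le0$ for at least $D/4$ indices $i$.
\end{lemma}

\begin{proof}
We use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: if $D\ge P$, then $D$ polynomials of degree at most $r$ in $P$ real variables realize at most $(8erD/P)^P$ sign vectors in $\{-1,0,1\}^D$. For small $c_r$ this number is at most $e^{D/16}$. By Hoeffding's inequality, $\xi$ agrees with a given sign vector in more than $3D/4$ places with probability at most $e^{-D/8}$. A union bound completes the proof.
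\end{proof}

\begin{lemma}\label{lem:trilinear}
Let $R$ be a real $m\times m\times m$ array with at least $m^3/4$ entries of absolute value at least $\eta$. Then $\norm R_\square\ge\eta m^2/12$.
\end{lemma}

\begin{proof}
We follow the usual proof of Littlewood's mixed-norm inequality. Let $\zeta,\zeta'$ be independent random sign vectors, and put $Z_i=\sum_{j,l}R_{ijl}\zeta_j\zeta'_l$. Then $\norm R_\square\ge\sum_i\mathbb E|Z_i|$. Applying Khintchine's inequality twice gives $\mathbb EZ_i^4\le9(\mathbb EZ_i^2)^2$. By H\"older's inequality, $\mathbb E|Z_i|\ge\frac13(\mathbb EZ_i^2)^{1/2}$.

Suppose that the $i$-th slice contains $d_i\le m^2$ of the large entries. Then $(\mathbb EZ_i^2)^{1/2}\ge\eta\sqrt{d_i}\ge\eta d_i/m$. Summing over $i$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:subspace}
Let $O$ be an orthogonal $m\times m$ matrix, and let $X,Z\subseteq\R^m$ be subspaces of codimension at most $m/4$. Then there are $x\in X$ and $z\in Z$, both in $[-1,1]^m$, with $x^TOz\ge m/(8\log(100m))$.
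\end{lemma}

\begin{proof}
The subspace $Y=Z\cap O^{-1}X$ has dimension at least $m/2$. Let $P_X,P_Y,P_Z$ be the orthogonal projections, and let $G$ be a standard Gaussian vector. Put $z=P_ZG$ and $x=P_XOz$. The projection of $x$ onto $OY$ is $OP_YG$. Therefore
\[
x^TOz=|x|^2\ge|P_YG|^2 .
\]
By the Paley--Zygmund inequality, the right-hand side is at least $m/4$ with probability at least $1/12$.

Each coordinate of $x$ and $z$ is a centred Gaussian variable of variance at most one. With $\Lambda^2=2\log(100m)$, the probability that one of them exceeds $\Lambda$ in absolute value is at most $4me^{-\Lambda^2/2}=1/25$. So for some $G$, the pair $x/\Lambda$, $z/\Lambda$ has the required properties.
\end{proof}

\end{document}
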